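\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}

\title{Anytime-valid invariance testing by iterating a black-box operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep anytime-valid testing bets against the hypothesis that two operators send the data to the same distribution. It applies each operator once per observation. We ask what is gained by applying them more often, when they can be evaluated but not inspected or inverted. For two arbitrary deterministic operators, a bet gains nothing. When one operator is the identity, further calls help, and we determine by how much. Our main tool is a family of exact e-values, related to Kac's recurrence formula, that run a map or Markov kernel forward only. They need no time reversal and no mixing assumption. We show that: 1) the best growth rate with $k$ calls is, within $1.7$ nats, the KL divergence from the data distribution to the average of its iterates up to time $k$; 2) a single black-box test attains, for every operator and every alternative, the best growth rate possible with full knowledge of the operator; 3) for uniformly mixing kernels and bounded likelihood ratios, the loss from a budget of $k$ calls is $c/k+o(1/k)$, with an explicit optimal constant $c$. The second result extends to any finite family of operators.
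\end{abstract}

\section{Introduction}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ with law $P$ on a standard Borel space $\cZ$. \citet{pandeva} test whether $\Tau_1(Z)\stackrel{d}{=}\Tau_2(Z)$ by multiplying betting scores of the form
\begin{equation}\label{eq:davt}
1+g(\Tau_1Z)-g(\Tau_2Z),\qquad |g|\le q<1/2 .
\end{equation}
Their method, DAVT, uses nothing about the operators except their outputs, so it applies even when they are large neural networks. On the other hand, the score \eqref{eq:davt} is below $2$, however incompatible the observation is with the null.

Calls to an operator are often much cheaper than observations. \emph{How much evidence can be obtained by calling the operator again?} The case in which outputs can be fed back as inputs is
\begin{equation}\label{eq:null}
H_0:\ \Tau(Z)\stackrel{d}{=}Z\qquad\text{vs.}\qquad H_1:\ \Tau(Z)\stackrel{d}{\neq}Z ,
\end{equation}
where we allow $\Tau$ to be randomized. Under $H_0$ the sequence $Z,\Tau Z,\Tau^2Z,\ldots$ is stationary, but it need not be exchangeable. The usual way to restore exchangeability is to run the chain backwards \citep{bc89}, which a black box does not allow.

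\paragraph{Contributions.} We first show that, for two arbitrary deterministic black boxes, no bet has a higher growth rate than the scores \eqref{eq:davt}, whatever the number of calls (Proposition~\ref{prop:two}).

For \eqref{eq:null} the answer is different. We construct \emph{Kac bets}, which add up $k$ payoffs of the type \eqref{eq:davt}, each at full stake, and are nevertheless never negative (Proposition~\ref{prop:kac}). For every distribution, operator and budget, they are optimal up to an absolute additive constant among all adaptive ways of spending the calls (Theorem~\ref{thm:value}).

For mixing kernels we find the exact cost of a finite budget (Theorem~\ref{thm:sharp}). To order $1/k$, a forward trajectory is as good as a trajectory that may also run backwards. Forward calls with branching do at least as well, and in general strictly better.

Finally, one sequential test attains the optimal growth rate and first-order stopping time for all operators and all alternatives (Theorem~\ref{thm:universal}). This remains true for several operators (Theorem~\ref{thm:many}).

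\section{Motivating Applications}

\begin{example}[Checking a learned sampler]
Let $\Tau$ be one sweep through learned conditional distributions, or one round of adding noise and denoising. Then \eqref{eq:null} asks whether the data are in equilibrium for the sampler. Neither the stationary laws of such a kernel nor its time reversal are usually available.
\end{example}

\begin{example}[Conditional independence testing]
Let $Z=(U,V,W)$, and let $\Tau$ update $U$ by a Markov step that preserves $P_{U|W}$ and ignores $V$. Conditional independence of $U$ and $V$ given $W$ implies $H_0$. If $P_{U|W}$ is the only invariant law of the step, the test of Theorem~\ref{thm:universal} has growth rate equal to the conditional mutual information $I(U;V\mid W)$. The step may be non-reversible and may mix arbitrarily slowly.
\end{example}

\begin{example}[Attacks and augmentations]
An adversarial attack, a random crop or a learned image transformation can be applied repeatedly, but usually has no inverse. Tests that average over a group do not apply to it.
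\end{example}

\section{Related Work}

The closest work concerns Monte Carlo tests based on Markov chains. The exact tests of \citet{bc89}, surveyed by \citet{howes}, require the reversed kernel, and the forward test of \citet{cfp} requires reversibility. \citet{barber} obtain validity up to a factor of two for forward--backward kernels, and show how badly naive forward sampling can fail without reversibility. \citet{dombowsky} build e-values from the parallel Besag--Clifford sampler. These also need the reversed kernel, and are log-optimal up to a term that depends on mixing. For exact independent sampling, \citet{forre} bound the loss of the self-normalized likelihood ratio by $\log(1+\chi^2/(k+1))$. We know of no earlier e-value that approaches log-optimality using only forward calls and is valid for every kernel.

Optimal growth against a fully specified null class is studied by \citet{larsson}, \citet{ram1} and \citet{degenne}. The optimal rate can be smaller than the minimal KL divergence to the null, even for convex nulls. \citet{degenne} attain it with one e-process over any dominated class of alternatives, and \citet{ram2} treat invariance under a known finite group. Our test is not given the operator, and assumes no domination, continuity or group structure.

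Several of our ingredients are classical. The identity behind Kac bets is a truncated, weighted form of the formula of \citet{kac}. Sampling until a sum reaches a threshold goes back to \citet{haldane}, and was used in Monte Carlo tests by \citet{bc91}. The constant $\pi(\sqrt v)^2$ in Theorem~\ref{thm:sharp} is a Neyman allocation constant, which \citet{webber} identified as the optimal variance of weighted ensemble estimators. Here it is attained under exact validity for all kernels, and shown to bound every adaptive test. Our converse bounds use change of measure as in \citet{kaufmann}, and kernel perturbations as in \citet{greenwood}.

\section{Methodology}

We identify $\Tau$ with its Markov kernel $K$. A \emph{call} at $x$ returns a fresh draw from $K(x,\cdot)$. We write $Kg(x)=\int g(y)K(x,dy)$ and $\pi(g)=\int g\,d\pi$. A pair $(\pi,K')$ is \emph{null} if $\pi K'=\pi$.

\begin{definition}\label{def:bet}
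A \emph{$k$-call bet} is a measurable randomized algorithm that receives $Z$, makes at most $k$ calls at adaptively chosen points, and returns a bounded score $S\ge0$ such that $\E_{\pi,K'}[S]\le1$ for every null pair. A \emph{level-$\alpha$ black-box test} receives $Z_t$ in round $t$, makes calls, and rejects at a stopping time $\gamma$ such that $\PP_{\pi,K'}(\gamma<\infty)\le\alpha$ for every null pair. It has \emph{budget $k$} if, for every $t$, it makes at most $kt$ calls in the first $t$ rounds.
\end{definition}

A bet may be tailored to a guess of $(P,K)$, but its validity may not depend on the guess. We compare
\[
V_k=\sup_{k\text{-call bets}}\E_{P,K}[\log S]
\qquad\text{with}\qquad
D=\inf\{\KL(P\|\pi):\pi K=\pi\},
\]
where $\inf\emptyset=\infty$. All deferred proofs are in Appendix~\ref{app}.

\paragraph{Two arbitrary operators.} Definition~\ref{def:bet} also makes sense for the null $\Tau_1(Z)\stackrel d=\Tau_2(Z)$. The bet may then call either operator, and must be valid for every null triple $(P,\Tau_1,\Tau_2)$.

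\begin{proposition}\label{prop:two}
Let $\cZ$ be uncountable, and let $\Tau_1,\Tau_2$ be Borel maps into a standard Borel space. For every $P$ and every $k\ge2$,
\[
\sup_{k\text{-call bets}}\E[\log S]=\sup_{q<1/2}\ \sup_{|g|\le q}\E\big[\log\big(1+g(\Tau_1Z)-g(\Tau_2Z)\big)\big].
\]
\end{proposition}

Thus DAVT uses the right class of bets for its general problem. We now return to \eqref{eq:null}.

\paragraph{Kac bets.} Put $X_0=Z$ and draw $X_{j+1}\sim K(X_j,\cdot)$. For a measurable $f:\cZ\to[0,\infty)$ write $F_a^b=\sum_{j=a}^bf(X_j)$, with $F_1^0=0$. Under exchangeability one would use $(k+1)f(X_0)/F_0^k$. Under stationarity alone its mean can be arbitrarily close to $k+1$: take a long deterministic cycle along which $f$ decreases rapidly. The following score avoids this failure.

\begin{proposition}\label{prop:kac}
Let $\phi:[0,\infty)\to[0,1]$ be nondecreasing with $\phi(0)=0$, and let
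\begin{equation}\label{eq:kac}
S=1+\sum_{n=0}^{k-1}\big[\phi(F_0^n)-\phi(F_1^{n+1})\big].
\end{equation}
Then $0\le S\le k+1$, and $\E[S]=1$ whenever $(X_j)$ is stationary.
\end{proposition}

\begin{proof}
Each bracket is at most $1$, and has mean zero under stationarity. Regrouping gives
\begin{equation}\label{eq:regroup}
S=1-\phi(F_0^k)+\sum_{n=0}^{k}\big[\phi(f(X_0)+F_1^n)-\phi(F_1^n)\big]\ge0 .
\end{equation}
\end{proof}

For $k=1$ this is the difference score \eqref{eq:davt} with $g=\phi\circ f-1/2$. We use two profiles. For the \emph{exponential profile} $\phi(s)=1-e^{-s/(k+1)}$, \eqref{eq:regroup} and the inequality $1-e^{-a}\ge ae^{-a}$ give
\begin{equation}\label{eq:exp}
S\ge f(X_0)\exp\{-F_0^k/(k+1)\}.
\end{equation}
For the \emph{linear profile} $\phi(s)=\min(s/m,1)$, let $N(s)=\inf\{n\ge0:F_1^n\ge s\}$. The $n$th bracket in \eqref{eq:regroup} equals $m^{-1}\int_0^{f(X_0)}\ind\{F_1^n<m-s\}\,ds$, so
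\begin{equation}\label{eq:lin}
S=\frac1m\int_0^{f(X_0)}N(m-s)\,ds\qquad\text{on the event }\{F_1^k\ge m\}.
\end{equation}
For large $m$, this is approximately $f(X_0)$ divided by the average of $f$ along the trajectory, stopped when its \emph{sum} reaches $m$. For $f=\ind_A$ and $m=1$ it is $\ind_A(X_0)$ times the return time to $A$, as in Kac's formula.

\paragraph{Oracle sequential test.} An oracle that knows $(P,K)$ repeats a nearly optimal bet. To describe its growth rate, let
\[
\bar P_k=\frac1{k+1}\sum_{j=0}^kPK^j,\qquad H_k=\KL(P\|\bar P_k).
\]
A \emph{hedged} bet is one of the form $\delta+(1-\delta)S$ with $\delta\in(0,1)$.

\begin{theorem}\label{thm:value}
Let $P$ and $K$ be arbitrary.
\begin{enumerate}
\item[(a)] For every $k\ge1$,
\[
H_k-1\ \le\ V_k\ \le\ H_k+1+\log2 ,
\]
and a Kac bet achieves the lower bound. Every level-$\alpha$ black-box test with budget $k$ has $\E_{P,K}[\gamma]\ge\log(1/\alpha)/(H_k+1+\log2)$.
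\item[(b)] $V_k\uparrow D$ as $k\to\infty$. The supremum of $\E_{P,K}[\log S]$ over hedged Kac bets with the two profiles above is already $D$.
\end{enumerate}
\end{theorem}

For example, let $\Tau$ rotate a cycle of length $n$ and let $P$ be a point mass. Then $H_k=\log(k+1)$ for $k<n$ and $D=\log n$, whereas \eqref{eq:davt} earns less than $\log 2$.

To obtain the exact rate of convergence in (b), we make an assumption on the alternative. The bets must still be valid for all null pairs.
\begin{itemize}
\item[(A)] $K$ has an invariant law $\pi$ such that $K^{n_0}(x,\cdot)\ge c_0\pi$ for all $x$, for some $n_0\geq 1$ and $c_0>0$. Moreover $P=p\pi$ with $0<\inf p\le\sup p<\infty$.
\end{itemize}
The condition on $K$ covers exact resampling and all finite irreducible aperiodic chains. Under (A) we have $D=\KL(P\|\pi)$, and the functions
\[
u=\sum_{j\ge0}K^j(p-1),\qquad v=K(u^2)-(Ku)^2
\]
are bounded. The number $\pi(v)$ is the asymptotic variance of $p$ along the chain.

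Let $V_k^{\to}$ be the best growth rate of a bet that uses one trajectory $(X_0,\ldots,X_k)$. Let $V_k^{\leftrightarrow}\ge V_k^\to$ be the best rate when the reversal of $K$ with respect to $\pi$ is also supplied. Here the bet draws $I\in\{0,\ldots,k\}$ independently of $Z$, observes $(X_{-I},\ldots,X_{k-I})$, and must be valid whenever this path comes from a stationary Markov chain. This covers the serial method of \citet{bc89}.

\begin{theorem}\label{thm:sharp}
Under (A), as $k\to\infty$:
\begin{enumerate}
\item[(a)] Both $V_k^{\to}$ and $V_k^{\leftrightarrow}$ equal $D-\dfrac{\pi(v)}{2k}+o(1/k)$.
\item[(b)] $V_k=D-\dfrac{\pi(\sqrt v)^2}{2k}+o(1/k)$.
\item[(c)] Every level-$\alpha$ black-box test with budget $k$ has $\E_{P,K}[\gamma]\ge\log(1/\alpha)/(V_k+o(1/k))$, where the remainder depends on neither the test nor $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
The loss in (b) is strictly smaller than in (a) unless $v$ is $\pi$-a.e.\ constant, and the ratio is unbounded. Indeed, suppose $K$ moves deterministically around a cycle of length $n$, except that it holds at state $0$ with probability $1/2$. If $p(0)\ne1$, then $v$ is positive only at $0$, and the ratio is $1/\pi(0)=(n+1)/2$. For exact resampling, $v\equiv\chi^2(P\|\pi)$, so both losses are $\chi^2/(2k)+o(1/k)$.
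\end{remark}

\paragraph{Data-driven sequential test.} One can train $f$ on past observations and substitute \eqref{eq:kac} for \eqref{eq:davt} in DAVT. The wealth remains a nonnegative martingale under the null. To obtain guarantees that do not depend on a training algorithm, we use a countable mixture.

Fix a countable class $\mathcal G$ of measurable functions such that, for every probability measure $\mu$, each measurable real function is a $\mu$-a.e.\ limit of members of $\mathcal G$. Rational simple functions over a countable generating algebra qualify. On $\mathbb R^d$, so do sigmoid networks with rational weights \citep{hornik}.

Enumerate as $S^{(1)},S^{(2)},\ldots$ the hedged Kac bets with $f=\max(g,0)$ for $g\in\mathcal G$, either profile, integers $k,m\geq 1$ and rational $\delta$. Let $k_t\uparrow\infty$, arbitrarily slowly. Bet $i$ is \emph{active} in round $t$ if bets $1,\ldots,i$ together need at most $k_t$ calls. Let $S_t^{(i)}$ be its score on $Z_t$ if it is active, and $1$ otherwise. Define
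\begin{equation}\label{eq:test}
W_t=\sum_{i\ge1}2^{-i}\prod_{s\le t}S_s^{(i)},\qquad \gamma=\inf\{t\geq 1:W_t\ge1/\alpha\}.
\end{equation}

\begin{theorem}\label{thm:universal}
The test \eqref{eq:test} is a level-$\alpha$ black-box test that makes at most $k_t$ calls in round $t$. Whenever $PK\ne P$, we have $D\in(0,\infty]$ and
\[
\frac1t\log W_t\to D\quad\text{a.s.},\qquad \lim_{\alpha\downarrow0}\frac{\E_{P,K}[\gamma]}{\log(1/\alpha)}=\frac1D .
\]
Every level-$\alpha$ test, even one that knows $K$ and is valid only for that $K$, has $\E_{P,K}[\gamma]\ge\log(1/\alpha)/D$.
\end{theorem}

\section{Extension to the Randomization Hypothesis}

Now let the null be $PK_i=P$ for all $i=1,\ldots,\ell$. Put $\bar K=\ell^{-1}\sum_iK_i$ and
\[
D=\inf\{\KL(P\|\pi):\pi K_i=\pi\text{ for all }i\}.
\]
\citet[Section 5]{pandeva} average their payoff over the operators. When the operators are compared with the identity, this only detects $P\bar K\ne P$. For instance, the uniform law on $[0,1]$ is preserved by neither $z\mapsto z/2$ nor $z\mapsto(z+1)/2$, but it is preserved by their average. The averaged test then has power at most $\alpha$. Kac bets along $\bar K$ have the same limitation, so we need another construction.

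Take $f:\cZ\to[0,M]$ and $g_1,\ldots,g_\ell:\cZ\to[-M,M]$, and define
\begin{equation}\label{eq:defect}
d=f-1-\sum_{i}(g_i-K_ig_i).
\end{equation}
If $d\le0$ everywhere, then $f(Z)$ is a valid score. We cannot check this everywhere for a black box, but it turns out to be enough to check it along one random trajectory.

An \emph{audit} at $x$ estimates $d(x)$ by replacing each $K_ig_i(x)$ with an average over $n$ fresh calls. It passes if the estimate is strictly less than $\varepsilon$. Draw $J$ uniformly from $\{1,\ldots,L\}$ and run the $\bar K$-chain from $X_0=Z$. The \emph{audited bet} is
\begin{equation}\label{eq:audit}
S=\frac{f(Z)\,\ind\{\text{the audits at }X_0,\ldots,X_{J-1}\text{ pass}\}}{1+2\varepsilon+(2\ell+1)M\beta+\ell M\sqrt{2/L}},
\qquad \beta=e^{-n\varepsilon^2/(2\ell M^2)} .
\end{equation}

\begin{theorem}\label{thm:many}
The score \eqref{eq:audit} has mean at most $1$ under every null tuple $(\pi,K_1,\ldots,K_\ell)$. In \eqref{eq:test}, use the hedged audited bets with positive integers $M,n,L$, positive rationals $\varepsilon$ and $\delta<1$, and functions $f,g_i$ obtained by clipping members of $\mathcal G$. Then all conclusions of Theorem~\ref{thm:universal} hold for every $(P,K_1,\ldots,K_\ell)$ outside the null.
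\end{theorem}

\section{Discussion}

Further calls do not improve a bet on two arbitrary deterministic black boxes. For an invariance hypothesis, forward calls eventually recover the full growth rate available to someone who knows the operators.

Our results are theoretical and have limits. The additive constants in Theorem~\ref{thm:value}(a) make it uninformative when $H_k$ is small. Theorem~\ref{thm:sharp} concerns a fixed mixing kernel, and its optimal bets are tailored to the alternative. The mixture \eqref{eq:test} has no finite-time regret guarantee and is not meant to be computationally efficient. It remains to find the cost of learning $f$ within a given network class, and the analogue of $H_k$ for several operators.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:two}}

The scores \eqref{eq:davt} are $2$-call bets, so only the inequality ``$\le$'' needs proof. Fix a bet, and let $f(z)$ be its expected score on input $z$ with the true operators. Call $z_1,\ldots,z_n$ a \emph{chain} if $\Tau_2z_j=\Tau_1z_{j+1}$ for all $j<n$.

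\paragraph{Closing a chain.} On each input, only countably many points are queried with positive probability. Given a chain, we can therefore choose $z^*\notin\{z_1,\ldots,z_n\}$ that is almost surely not queried on any input $z_j$. Change the operators at $z^*$ alone, setting $\Tau_1z^*=\Tau_2z_n$ and $\Tau_2z^*=\Tau_1z_1$. The law $(\delta_{z^*}+\sum_j\delta_{z_j})/(n+1)$ is null for the new operators, and the expected scores at the $z_j$ are unchanged. Validity and nonnegativity give $\sum_j(f(z_j)-1)\le1$.

\paragraph{Constructing the payoff.} We use the path construction of \citet{rockafellar}. Let $g(w)$ be the supremum of $0$ and of all sums $\sum_j(f(z_j)-1)$ over chains with $\Tau_1z_1=w$. Then $0\le g\le1$. Prepending $z$ to a possibly empty chain shows that
\[
f(z)\le1+g(\Tau_1z)-g(\Tau_2z).
\]
The sets $\{g>a\}$ are analytic, so $g$ agrees with a $[0,1]$-valued Borel function almost everywhere under the laws of both $\Tau_1Z$ and $\Tau_2Z$. Put $\Delta=g(\Tau_1Z)-g(\Tau_2Z)$. Jensen's inequality gives $\E\log S\le\E\log f(Z)\le\E\log(1+\Delta)$. The function $2q(g-1/2)$ is bounded by $q$, and by concavity $\log(1+2q\Delta)\ge2q\log(1+\Delta)$. Let $q\uparrow1/2$. \qed

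\subsection{Two lemmas}

\begin{lemma}\label{lem:change}
Let $(\pi',K')$ be null, and put $U=\KL(P\|\pi')+k\sup_x\KL(K(x,\cdot)\|K'(x,\cdot))$. Then $V_k\le U$. Every test with budget $k$ that has level $\alpha$ under $(\pi',K')$ satisfies $\E_{P,K}[\gamma]\ge\log(1/\alpha)/U$. If $K'=K$, no budget is needed.
\end{lemma}

\begin{proof}
By the chain rule, the KL divergence between the two laws of the transcript of a bet is at most $U$. The Donsker--Varadhan inequality gives $\E_{P,K}\log S\le U+\log\E_{\pi',K'}S\le U$.

Likewise, the transcript of a test through round $\gamma\wedge t$ has divergence at most $U\,\E_{P,K}[\gamma\wedge t]$. Put $a_t=\PP_{P,K}(\gamma\le t)$. By data processing, this divergence is at least $a_t\log(1/\alpha)$ minus the binary entropy of $a_t$. If $\E_{P,K}[\gamma]<\infty$, then $a_t\to1$ and the claim follows. If $K'=K$, the calls contribute nothing to the divergence.
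\end{proof}

The next lemma covers $\ell\ge1$ operators. Let $\lambda=\sum_{j\ge0}2^{-j-1}P\bar K^j$, so that $P\ll\lambda$ and $\lambda K_i\ll\lambda$. Write $p_\lambda=dP/d\lambda$. For a finite measure $\mu=\varrho\lambda$ and $M\ge2$, define
\[
\Phi_M(\mu)=\int\max_{1/M\le a\le M}\{p_\lambda\log a+\varrho(1-a)\}\,d\lambda .
\]
The integrand is nonnegative, and is convex and continuous in $\varrho$. As $M\to\infty$ it increases to $p_\lambda\log(p_\lambda/\varrho)-p_\lambda+\varrho$. We write $\|\cdot\|_1$ for the $L^1(\lambda)$ norm of a density.

\begin{lemma}\label{lem:closure}
Let $\mu_n\ll\lambda$ be finite measures with $\|\mu_nK_i-\mu_n\|_1\to0$ for each $i$. If $\limsup_n\Phi_M(\mu_n)\le h<\infty$ for every $M\ge2$, then $D\le h$.
\end{lemma}

\begin{proof}
Taking $a=1/2$ gives $\Phi_2(\mu_n)\ge\mu_n(\cZ)/2-\log2$, so the masses are bounded. By the theorem of \citet{komlos}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Let $\nu_n$ be these means and $\mu=\varrho\lambda$ their limit. By convexity, the $\nu_n$ satisfy both hypotheses of the lemma.

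By dominated convergence, $\nu_n\wedge\mu\to\mu$ in $L^1$. Hence $(\nu_n\wedge\mu)K_i\to\mu K_i$ in $L^1$. Moreover,
\[
(\nu_n\wedge\mu)K_i\le\nu_n+(\nu_nK_i-\nu_n).
\]
Passing to a subsequence along which all densities converge a.e., we get $\mu K_i\le\mu$. The two sides have equal mass, so $\mu K_i=\mu$.

Fatou's lemma gives $\Phi_M(\mu)\le h$. Letting $M\to\infty$ shows that $P\ll\mu$ and that, with $z=\mu(\cZ)>0$,
\[
\KL(P\|\mu/z)+(z-1-\log z)\le h .
\]
The term in parentheses is nonnegative, so $D\le h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

\paragraph{Lower bound.} Use the exponential profile with $f=dP/d\bar P_k\le k+1$. Then $\E_{P,K}[F_0^k]/(k+1)=\bar P_k(f)=1$, and \eqref{eq:exp} gives $\E_{P,K}\log S\ge H_k-1$.

\paragraph{Upper bound.} We use a kernel that occasionally restarts from $P$. Let $a=1/(2k+1)$ and
\[
K'(x,\cdot)=(1-a)K(x,\cdot)+aP,\qquad \pi'=a\sum_{j\ge0}(1-a)^jPK^j .
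\]
Then $\pi'K'=\pi'$. Also $K'\ge(1-a)K$ and $\pi'\ge a(1-a)^k(k+1)\bar P_k$. So Lemma~\ref{lem:change} applies with
\[
U\le H_k+\log\frac{2k+1}{k+1}+2k\log\Big(1+\frac1{2k}\Big)\le H_k+\log2+1 .
\]

\paragraph{The limit.} The sequence $V_k$ is nondecreasing, and Lemma~\ref{lem:change} with $K'=K$ gives $V_k\le D$.

Suppose that $D=\infty$. We have $\|\bar P_kK-\bar P_k\|_1\le2/(k+1)$ and $\Phi_M(\bar P_k)\le H_k$. By Lemma~\ref{lem:closure}, $(H_k)$ has no bounded subsequence. The lower bound in (a) finishes this case, since hedging costs at most $-\log(1-\delta)$.

Suppose that $D<\infty$. Choose an invariant law $\pi\gg P$ and a finite version of $p=dP/d\pi$. On path space, $\PP_{P,K}=p(X_0)\,\PP_{\pi,K}$. Let $\mathcal I$ be the shift-invariant $\sigma$-field and $\bar p=\E_{\pi,K}[p(X_0)\mid\mathcal I]$. With $f=p$, Birkhoff's theorem gives $F_1^n/n\to\bar p$ almost surely under both laws. Under $\PP_{P,K}$ we also have $\bar p>0$, because $\E_{\pi,K}[p(X_0)\ind\{\bar p=0\}]=0$. Hence $N(s)/s\to1/\bar p$.

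By \eqref{eq:lin}, the linear Kac bet $S_m$ with $k=m^2$ converges $\PP_{P,K}$-a.s.\ to $p(X_0)/\bar p$. Fatou's lemma and data processing yield
\[
\liminf_m\E_{P,K}\log\big(\delta+(1-\delta)S_m\big)-\log(1-\delta)
\ \ge\ \KL(\PP_{P,K}\|\bar p\,\PP_{\pi,K})\ \ge\ \KL(P\|\bar\pi),
\]
where $\bar\pi$ is the law of $X_0$ under $\bar p\,\PP_{\pi,K}$. For bounded $g$, Birkhoff's theorem also gives
\[
\bar\pi(g)=\E_{\pi,K}\big[p(X_0)\,\E_{\pi,K}[g(X_0)\mid\mathcal I]\big]=\lim_n\bar P_n(g).
\]
Applying this to $g$ and to $Kg$ shows that $\bar\pi K=\bar\pi$. Thus $\KL(P\|\bar\pi)\ge D$. Let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Constants may depend on $(P,K)$ and on a fixed $\varepsilon\in(0,1)$, but not on $k$. Under (A), $K^jh\to\pi(h)$ uniformly and geometrically fast for bounded $h$. In particular $u-Ku=p-1$.

\paragraph{A nearby null.} For a bounded function $w$ and small $\theta\geq 0$, put
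\[
\psi(x,y)=w(x)\big(u(y)-Ku(x)\big),\qquad K_\theta(x,dy)=(1+\theta\psi(x,y))K(x,dy).
\]
This is a Markov kernel. Define operators on $L^\infty(\pi)$ by
\[
Ah(y)=\E_{\pi,K}[h(X_0)\mid X_1=y],\qquad Bh(y)=\E_{\pi,K}[h(X_0)\psi(X_0,X_1)\mid X_1=y].
\]
By (A), the operator $h\mapsto A^{n_0}h-c_0\pi(h)$ is positive, so its norm is $1-c_0$. Hence $R=\sum_{i\ge0}A^i$ is bounded on the functions of mean zero. The operator $B$ is bounded and maps into these functions. For small $\theta$, the series $r=\sum_{n\ge0}(\theta RB)^n1$ therefore converges and satisfies
\[
r=Ar+\theta Br,\qquad\pi(r)=1,\qquad r=1+\theta RB1+O(\theta^2)\quad\text{in }L^\infty(\pi).
\]
So $\pi_\theta=r\pi$ is a probability measure, and $(\pi_\theta,K_\theta)$ is null.

\paragraph{Converse for adaptive calls.} By invariance,
\[
\pi_\theta(p)-1=\pi_\theta(u-Ku)=\pi_\theta(K_\theta u-Ku)=\theta\pi_\theta(wv).
\]
Expanding the logarithms, we obtain, uniformly in $x$,
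\begin{align*}
\KL(P\|\pi_\theta)&=D-\pi(p\log r)=D-\theta\pi(wv)+O(\theta^2),\\
\KL(K(x,\cdot)\|K_\theta(x,\cdot))&=\tfrac12\theta^2w(x)^2v(x)+O(\theta^3).
\end{align*}
Take $w=(v+\varepsilon)^{-1/2}$, so that $w^2v\le1$, and take $\theta=\pi(wv)/k$. Lemma~\ref{lem:change} applies with
\[
U\le D-\frac{\pi(wv)^2}{2k}+O(k^{-2}).
\]
Since $\pi(wv)\to\pi(\sqrt v)$ as $\varepsilon\downarrow0$, this proves the upper bound in (b). It also proves (c), once the lower bound in (b) is established.

\paragraph{Converse for one trajectory.} Take $w=1$ and condition on $I=a$. Write $\psi_j=\psi(X_j,X_{j+1})$, and let $\E_\pi$ refer to the two-sided stationary $K$-chain. Relative to that chain, the observed path has density $p(X_0)$ under the alternative. Under the null $(\pi_\theta,K_\theta)$ it has density $r(X_{-a})\prod_{j=-a}^{k-a-1}(1+\theta\psi_j)$. The divergence between these two laws is
\begin{equation}\label{eq:pathkl}
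D-\E_\pi\Big[p(X_0)\Big\{\log r(X_{-a})+\sum_{j=-a}^{k-a-1}\log(1+\theta\psi_j)\Big\}\Big].
\end{equation}
Put $b=B1$, and collect the terms of the expectation that are linear in $\theta$. Since $A$ is the adjoint of $K$, the term $\log r$ contributes $\sum_{i\ge a}\pi(bK^ip)$. For $0\le i<a$, the index $j=-i-1$ contributes $\pi(bK^ip)$. Indices $j\ge0$ contribute zero. As $\pi(b)=0$, the total is
\[
\sum_{i\ge0}\pi\big(bK^i(p-1)\big)=\pi(bu)=\pi(v),
\]
whatever the value of $a$. Next, $\E_\pi[p(X_0)\psi_j^2]$ equals $P(K^jv)$ for $j\ge0$, and equals $\E_\pi[\psi_0^2\,K^{-j-1}p(X_1)]$ for $j<0$. In both cases it tends to $\pi(v)$ geometrically in $|j|$. Thus, uniformly in $a$, \eqref{eq:pathkl} equals
\[
D-\theta\pi(v)+\tfrac12k\theta^2\pi(v)+O(\theta^2+k\theta^3).
\]
Set $\theta=1/k$ and average over $I$. The Donsker--Varadhan inequality gives $V_k^\leftrightarrow\le D-\pi(v)/(2k)+O(k^{-2})$.

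\paragraph{A reduction for the constructions.} We will build scores $S^\circ=p(X_0)Y$ that use a random number of calls and have the following properties:
\begin{enumerate}
\item[(i)] $S^\circ$ has mean exactly $1$ under every null pair;
\item[(ii)] $Y$ lies between two positive constants, whatever the calls return;
\item[(iii)] under $(P,K)$, more than $k$ calls are used with probability $O(k^{-2})$.
\end{enumerate}
Abort the computation if it needs more than $k$ calls. Then
\[
S=k^{-2}+(1-k^{-2})\,S^\circ\,\ind\{\text{no abort}\}
\]
is a $k$-call bet, and $\E_{P,K}\log S\ge D+\E_{P,K}\log Y-O(k^{-2}\log k)$. By (i), $\E_{P,K}Y=\E_{\pi,K}S^\circ=1$. By (ii) and Taylor's theorem,
\begin{equation}\label{eq:taylor}
\E_{P,K}\log S\ge D-\tfrac12\E_{P,K}(Y-1)^2-C\,\E_{P,K}|Y-1|^3-o(1/k).
\end{equation}

Take $f=p$ and $\tau=N(m)$. Whatever the calls return, we have
\[
m/\sup p\le\tau\le m/\inf p+1,\qquad\sum_{j<\tau}p(X_j)=m+O(1).
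\]
Let $p(X_0)Y_0$ denote the right side of \eqref{eq:lin}. It is the linear Kac bet with horizon $\lceil m/\inf p\rceil$, so it has property (i), and it is computed from $\tau$ calls. Since $\inf p>0$, we have $Y_0=\tau/m+O(1/m)$, which gives (ii) for large $m$. Put $\xi_j=u(X_{j+1})-Ku(X_j)$. Summing $p-1=u-Ku$ along the path gives $m-\tau=\sum_{j<\tau}\xi_j+O(1)$, and hence
\begin{equation}\label{eq:y0}
Y_0=1-\frac1m\sum_{j<\tau}\xi_j+O(1/m).
\end{equation}

For bounded $h$, the function $h-\pi(h)p$ has $\pi$-mean zero, so it equals $\tilde h-K\tilde h$ for a bounded $\tilde h$. Under $(P,K)$, therefore, $\sum_{j<\tau}h(X_j)-m\pi(h)$ is within $O(1)$ of a martingale with bounded increments stopped at $\tau=O(m)$. Optional stopping and Azuma's inequality give
\begin{equation}\label{eq:sums}
\E_{P,K}\sum_{j<\tau}h(X_j)=m\pi(h)+O(1),\qquad
\PP_{P,K}\Big(\Big|\sum_{j<\tau}h(X_j)-m\pi(h)\Big|>m^{3/4}\Big)\le Ce^{-c\sqrt m},
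\end{equation}
with constants depending on $h$.

\paragraph{Construction with one trajectory.} Take $Y=Y_0$ and $m=k-k^{3/4}$. Property (iii) follows from \eqref{eq:sums} with $h=1$. The stopped martingale $\sum_{j<\tau}\xi_j$ has second moment $\E_{P,K}\sum_{j<\tau}v(X_j)=m\pi(v)+O(1)$. By Azuma's inequality, its third absolute moment is $O(m^{3/2})$. Substituting \eqref{eq:y0} into \eqref{eq:taylor} gives $V_k^\to\ge D-\pi(v)/(2k)-o(1/k)$. This proves (a).

\paragraph{Construction with branching.} Put
\[
m=k^{3/4},\qquad s=\pi(\sqrt{v+\varepsilon}),\qquad \Lambda=\frac{(1-\varepsilon)k}{ms}.
\]
At each $X_j$ with $j<\tau$, make $n_j=\lceil \Lambda\sqrt{v(X_j)+\varepsilon}\rceil$ extra calls. Let $\hat u_j$ be the average of $u$ over their outputs. The functions $p,u,v$ are fixed parts of the algorithm. Under \emph{every} kernel,
\[
Q_n=\frac1m\sum_{j<n\wedge\tau}\big(u(X_{j+1})-\hat u_j\big)
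\]
is a martingale given $X_0$, with increments $O(1/m)$. Let $\zeta$ be the first $n$ with $|Q_n|\ge1/(4\sup p)$, and set $Y=Y_0+Q_{\tau\wedge\zeta}$.

Property (i) follows from optional stopping. Property (ii) holds for large $k$, because $Y_0\ge1/\sup p-O(1/m)$ and $|Q_{\tau\wedge\zeta}|\le1/(4\sup p)+O(1/m)$. The number of calls is at most $2\tau+\Lambda\sum_{j<\tau}\sqrt{v(X_j)+\varepsilon}$. By \eqref{eq:sums}, this is at most $(1-\varepsilon)k+o(k)$ outside an event of probability $Ce^{-c\sqrt m}$, which gives (iii).

Now work under $(P,K)$, and put $\eta_j=\hat u_j-Ku(X_j)$. By Azuma's inequality, $\PP(\zeta<\tau)\le2e^{-cm}$. Off this event, the $\xi_j$ in \eqref{eq:y0} cancel, and
\[
Y-1=-G+O(k^{-3/4}),\qquad G=\frac1m\sum_{j<\tau}\eta_j .
\]
The $\eta_j$ are martingale differences with conditional variances $v(X_j)/n_j\le\sqrt{v(X_j)+\varepsilon}/\Lambda$. So \eqref{eq:sums} gives
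\[
\E G^2\le\frac{s+o(1)}{m\Lambda}=\frac{s^2+o(1)}{(1-\varepsilon)k}.
\]
Since $n_j\ge \Lambda\sqrt\varepsilon$, Hoeffding's lemma shows that each $\eta_j$ is conditionally sub-Gaussian with variance proxy $O(1/\Lambda)$. As $\tau=O(m)$, the variable $G$ is sub-Gaussian with variance proxy $O(1/k)$, so $\E|G|^3=O(k^{-3/2})$. Now \eqref{eq:taylor} gives
\[
\limsup_k k(D-V_k)\le \frac{s^2}{2(1-\varepsilon)}.
\]
Letting $\varepsilon\downarrow0$ proves (b), and hence (c). \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\paragraph{Type-I error control.} Under a null pair, $(W_t)$ is a mixture of nonnegative supermartingales starting at $1$. Ville's inequality gives $\PP(\gamma<\infty)\le\alpha$.

\paragraph{Growth rate.} Put $e_i=\E_{P,K}\log S^{(i)}$. A hedged Kac bet with either profile is a continuous function of $f(X_0),\ldots,f(X_k)$, with values in $[\delta,k+1]$. Approximate $f$ by members of $\mathcal G$, almost everywhere under $\bar P_k$. Bounded convergence and the bets used for Theorem~\ref{thm:value}(b) then give
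\begin{equation}\label{eq:dense}
\sup_ie_i\ge D .
\end{equation}
Bet $i$ is active from some round $t_i$ onwards, and for $t\geq t_i$,
\begin{equation}\label{eq:walk}
\log W_t\ge-i\log2+\sum_{s=t_i}^t\log S_s^{(i)} .
\end{equation}
The summands are bounded and i.i.d., so $\liminf t^{-1}\log W_t\ge D$ almost surely.

Conversely, let $\pi$ be invariant with $\KL(P\|\pi)<\infty$, and put $p=dP/d\pi$. Then $W_t/\prod_{s\le t}p(Z_s)$ has mean at most $1$ under $(P,K)$. By Markov's inequality and the Borel--Cantelli lemma, it is eventually at most $t^2$. Hence $\limsup t^{-1}\log W_t\le\KL(P\|\pi)$ almost surely. Apply this along a minimizing sequence of laws $\pi$.

For invariant $\pi$, Pinsker's inequality gives $d_{\rm TV}(PK,P)\le2d_{\rm TV}(P,\pi)\le\sqrt{2\KL(P\|\pi)}$. So $D>0$ when $PK\ne P$.

\paragraph{Stopping time.} If $e_i>0$, Wald's identity applied to the random walk in \eqref{eq:walk} gives
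\[
\E_{P,K}[\gamma]\le t_i+\frac{\log(2^i/\alpha)+\sup\log S^{(i)}}{e_i}.
\]
Let $\alpha\downarrow0$ and use \eqref{eq:dense}. The matching lower bound, including for tests that know $K$, is Lemma~\ref{lem:change} with $K'=K$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

\paragraph{Validity.} Let $a(x)$ be the probability that an audit at $x$ passes. The estimation error is a sum of $\ell n$ independent centered terms, each with range at most $2M/n$. Hoeffding's inequality gives
\begin{equation}\label{eq:pass}
a(x)\le\beta\ \text{ if }d(x)\ge2\varepsilon,\qquad a(x)\ge1-\beta\ \text{ if }d(x)\le0 .
\end{equation}
Define $\chi_0=1$ and $\chi_j=a\cdot\bar K\chi_{j-1}$. Then $\chi=L^{-1}\sum_{j=1}^L\chi_j$ is the probability that all audits pass, as a function of $Z$. It satisfies $0\le\chi\le a$ and
\[
\chi\le\bar K\Big(\frac1L\sum_{j=0}^{L-1}\chi_j\Big)\le\bar K\chi+\frac1L .
\]
Suppose that $\pi K_i=\pi$ for all $i$. Draw $Z\sim\pi$ and $Y_i\sim K_i(Z,\cdot)$. Each $Y_i$ has law $\pi$, so
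\[
\frac1\ell\sum_i\E\big(\chi(Y_i)-\chi(Z)\big)^2=2\pi\big(\chi(\chi-\bar K\chi)\big)\le\frac2L .
\]
By invariance and the Cauchy--Schwarz inequality,
\[
\sum_i\pi\big(\chi(g_i-K_ig_i)\big)=\sum_i\E\big[(\chi(Y_i)-\chi(Z))\,g_i(Y_i)\big]\le\ell M\sqrt{2/L}.
\]
Since $d\le(2\ell+1)M$, \eqref{eq:pass} gives $\pi(\chi d)\le2\varepsilon+(2\ell+1)M\beta$. Multiply \eqref{eq:defect} by $\chi$ and integrate. This shows that $\pi(\chi f)$ is at most the denominator in \eqref{eq:audit}, as required.

\paragraph{Duality.} Now fix an alternative, and let $\lambda$ be as in Lemma~\ref{lem:closure}. For an integer $M\ge2$, let $\mathcal C_M\subset L^2(\lambda)^{\ell+1}$ be the set of tuples $(f,g_1,\ldots,g_\ell)$ with $1/M\le f\le M$ and $|g_i|\le M$. Let $h_M$ be the supremum of $P(\log f)$ over the tuples in $\mathcal C_M$ with $d\le0$ $\lambda$-a.e. We claim that $h:=\sup_Mh_M\ge D$, and we may assume that $h<\infty$.

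For finite measures $\mu\ll\lambda$, consider the function $P(\log f)-\mu(d)$. The set $\mathcal C_M$ is convex and weakly compact. On it, this function is concave and norm-continuous, hence weakly upper semicontinuous. In $\mu$, it is affine and $L^1$-continuous. Under these conditions the minimax theorem of \citet{sion} allows us to exchange supremum and infimum:
\[
h_M=\sup_{\mathcal C_M}\inf_\mu\{P(\log f)-\mu(d)\}
=\inf_\mu\Big\{\Phi_M(\mu)+M\sum_i\|\mu-\mu K_i\|_1\Big\}.
\]
Choose $\mu_M$ for which the last expression in braces is at most $h+1/M$. Both terms are nonnegative, and $\Phi_M$ increases with $M$. So the sequence $(\mu_M)$ satisfies the hypotheses of Lemma~\ref{lem:closure}, and $D\le h$.

\paragraph{Optimality.} Take a tuple in $\mathcal C_M$ with $d\le0$ $\lambda$-a.e., and choose versions that obey the bounds in the definition of $\mathcal C_M$ everywhere. Every point generated by the audited bet has a law that is absolutely continuous with respect to $\lambda$. By \eqref{eq:pass}, all audits therefore pass with probability at least $1-L\beta$. Hence
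\[
\liminf_{n\to\infty}\E\log\big(\delta+(1-\delta)S\big)\ge P(\log f)+\log(1-\delta)-\log\big(1+2\varepsilon+\ell M\sqrt{2/L}\big).
\]
The last two terms tend to zero as $\delta,\varepsilon\downarrow0$ and $L\to\infty$. By the duality step, the supremum of the growth rates of hedged audited bets is at least $D$.

Finally, fix the numerical parameters and approximate $f$ and the $g_i$, $\lambda$-a.e., by clipped members of $\mathcal G$. The sampled points do not depend on these functions. Since passing an audit is a strict inequality, the lower limit of the approximating scores is almost surely at least $S$. Fatou's lemma gives \eqref{eq:dense} for the countable family of audited bets.

The rest of Appendix~\ref{app:universal} uses only validity, boundedness and \eqref{eq:dense}. It applies unchanged, with $\pi$ ranging over the laws that are invariant under every $K_i$. \qed

\end{document}
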